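# The Value of Information in Two-Player Routing Games on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A router commits to a flow on the paths of a directed network. An attacker then floods edges using a budget that the router does not know, and the largest part of the flow that still fits is delivered. We bound what the router loses by not knowing the budget. With one source and one destination, the worst case is governed by a single topological parameter $d$, the largest value of $|\text{edges}|-|\text{nodes}|+2$ over acyclic unions of source–destination paths. Some fixed policy always delivers a fraction $1/(1+\ln d)$ of the Stackelberg throughput at every budget. Conversely, every topology has capacities for which no policy guarantees more than a fraction $1/(1+\frac12+\dots+\frac1d)$. The additive loss can always be held to $1/\mathrm e$ of the demand. It can also be held to one quarter of the largest capacity in a minimum cut, and the constant $1/4$ is sharp. We further show that memoryless hop-by-hop forwarding can always deliver the smaller of $1/d$ of the demand and the minimum-cut capacity less the budget. With two source–destination pairs, the worst-case loss factor jumps from logarithmic to linear in the number of edges. The policies for the $1/4$ bound and for parallel networks are explicit, while the other guarantees are existence results.

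## I. Introduction

We study a game in which a *router* sends legitimate traffic across a network and an *attacker*, having seen the routes, crowds that traffic out with traffic of its own. Grimsman, Hespanha and Marden [1] analyzed this game on parallel networks as a model of the Crossfire attack [2]. They observed that the Stackelberg routing policy depends strongly on the attacker's budget, which a router seldom knows. They defined a *value of information* to measure the resulting loss and studied it for two links. Larger parallel networks, general networks and distributed routing were left open.

Uncertainty about an attacker is often handled with a prior distribution [3] or, for link flooding, by learning from repeated attacks [4], [5]. Neither approach gives a worst-case guarantee for the first attack. In patrolling games, a strategy designed for the wrong amount of attack resources can be arbitrarily far from optimal [6]. Work on robust flows [7]–[9] covers general networks, but takes the adversary's budget as an input. Here we seek one policy that is good for all budgets at once.

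The contributions are as follows.

1. Theorem 1 gives a throughput that hop-by-hop forwarding can guarantee without knowing the budget. On every topology there are instances where no policy of any kind does better.
2. Theorem 2, the main result, determines the worst-case loss factor of every topology with one source and one destination to within an additive $0.43$. It also bounds the value of information. Theorem 3 gives two explicit policies, and Theorem 4 treats distributed routing.
3. Theorem 5 shows that with two or more source–destination pairs, the worst-case loss factor is linear in the number of edges.

Hop-by-hop policies derived from maximum flows were used against packet interception in [10]. The guarantee of such a policy degrades as the budget approaches the minimum-cut capacity. In Section III we choose the splitting ratios differently, using the centerpoint theorem [14] and a fixed-point argument.

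The upper bound in Section IV mixes Stackelberg policies designed for different budgets. The mixing weights, and with them the expressions $1+\ln(\cdot)$ and $1/\mathrm e$, come from online search and prior-free pricing [11]–[13]. What we add is that the range of the mixture depends only on the topology, whatever the capacities, and that every topology forces nearly the same loss.

Section V shows that the logarithm does not follow from convexity alone. A second pair of terminals can make exponentially small throughputs optimal, and the router must then hedge over linearly many budgets.

## II. Model

Let $G=(N,E)$ be a directed graph, possibly with parallel edges, and let $\mathcal P\neq\emptyset$ be its set of simple paths from a source $s$ to a destination $t\ne s$. Edge $e$ has capacity $c_e\ge0$. For $S\subseteq E$, write $C(S)=\sum_{e\in S}c_e$, and write $y(S)=\sum_{e\in S}y_e$ for any other vector $y$. Let $\lambda$ be the value of a maximum flow, which is also the capacity of a minimum cut. We use $u^+=\max\{u,0\}$ and $H_n=\sum_{k=1}^n1/k$.

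The router has demand $r\in(0,\lambda]$. A *policy* is a vector $f\in\mathbb R_+^{\mathcal P}$ with $\sum_Pf_P=r$ and $f_e:=\sum_{P\ni e}f_P\le c_e$ for every edge. The policies form a compact convex set $\mathcal F$. An attack with budget $r^a$ is a vector $f^a$ with $0\le f^a_e\le c_e$ and $\sum_ef^a_e\le r^a$.

Traffic is not rerouted after an attack. The *throughput* is the largest part of $f$ that fits in the remaining capacity:
$$T(f,f^a):=\max\Big\{\sum_Pg_P:\ 0\le g\le f,\ \ \sum_{P\ni e}g_P\le c_e-f^a_e\ \ \forall e\Big\}.$$
On a parallel network the blocked traffic $r-T$ equals $\sum_e(f_e+f^a_e-c_e)^+$, as in [1]. Define
$$T^*(f,r^a):=\min_{f^a}T(f,f^a),\qquad T^{\rm SE}(r^a):=\max_{f\in\mathcal F}T^*(f,r^a).$$
A maximizer is called a Stackelberg equilibrium (SE) policy for budget $r^a$.

The following formula, proved in the Appendix, describes the attacker's best response.

**Lemma 1.** *Let $A(f,S)$ be the total traffic that $f$ places on paths avoiding $S$. Then*
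$$T^*(f,r^a)=\min_{S\subseteq E}\big\{A(f,S)+(C(S)-r^a)^+\big\}.\tag{1}$$

We use three consequences throughout.

- **(P1)** $T^*$ is nonnegative, continuous and concave in $f$. If policies $f,g$ satisfy $f\ge\alpha g$ with $\alpha\in[0,1]$, then $T^*(f,r^a)\ge\alpha T^*(g,r^a)$.
- **(P2)** $T^*$ and $T^{\rm SE}$ are nonincreasing and 1-Lipschitz in $r^a$. They equal $r$ at $r^a=0$ and are at most $(\lambda-r^a)^+$.
- **(P3)** Raising capacities does not decrease $T^*(f,r^a)$.

A *route subgraph* is an acyclic subgraph $D$ of $G$ that is a nonempty union of paths in $\mathcal P$. The *dimension* of $G$ is
$$d:=\max_D\big(|E(D)|-|N(D)|+2\big),$$
where $D$ ranges over route subgraphs. Thus $d-1$ is their largest cyclomatic number. If $G$ is itself a route subgraph, then $d=|E|-|N|+2$. For $n$ parallel edges, $d=n$.

A general policy requires the source to choose entire paths. For a distributed alternative, let $y$ be a unit $s$–$t$ flow with acyclic support, and let each node split its traffic over its outgoing edges in proportion to $y$. This defines a distribution $\mu_y$ on paths. By induction along a topological order, edge $e$ is used with probability $y_e$. When $ry\le c$, we call $r\mu_y$ a *hop-by-hop policy*.

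Each probability $\mu_y(P)$ is continuous in $y$. Where $y$ is positive on $P$, it is a product of continuous ratios. Elsewhere, continuity follows from $0\le\mu_y(P)\le\min_{e\in P}y_e$.

**Example 1.** Take three parallel edges with $c=(18,6,2)$ and $r=1$. At budgets $9$, $21$ and $25$, it is optimal to spread traffic evenly over the first one, two and three edges, respectively. The throughputs are $1$, $1/2$ and $1/3$. At the $k$th of these budgets, however, the attacker can flood every edge except edge $k$. A fixed policy therefore delivers at most $f_1$, $f_2$ and $f_3$. Since $f_1+f_2+f_3=1$, it loses a factor of at least $H_3$ at one of the three budgets.

## III. Guaranteed Throughput

An attacker with $r^a<\lambda$ cannot sever the network, but it may leave only a tiny share of the capacity. This section bounds how much traffic the router can still deliver.

**Theorem 1.** *Let $G$ have dimension $d$. For all $c$ and $r$, there is a hop-by-hop policy $f^\circ$ such that*
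$$T^*(f^\circ,r^a)\ge\min\{r/d,\ \lambda-r^a\}\qquad\text{for all }r^a\ge0.\tag{2}$$

Neither term can be improved. The second is an upper bound by (P2). Lemma 4 below gives, on every $G$, an instance with $\lambda-r^a\ge r$ and $T^{\rm SE}(r^a)=r/d$.

Without the hop-by-hop requirement, (2) has a short proof. By Carathéodory's theorem, an acyclic maximum flow decomposes into at most $d$ paths with values $x_i$. Send $\min\{x_i,h\}$ on path $i$, where $h\ge r/d$ makes the total $r$. This is the policy $f^{\rm hi}$ of [1], applied to paths. A set $S$ either misses a path carrying $h$ or satisfies $A(f,S)+C(S)\ge\lambda$.

Hop-by-hop forwarding cannot keep these paths apart once they meet, so it needs a different argument. Fix a maximum flow $x$ with acyclic support $D$, and let $\Delta$ be the polytope of unit $s$–$t$ flows on $D$. Identifying paths with their indicator vectors, $\Delta$ is the convex hull of the paths of $D$. Its dimension is at most $d-1$.

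For $y\in\Delta$, call a set $\mathcal Q$ of paths of $D$ *heavy* if $\mu_y(\mathcal Q)>1-1/d$. Define the set of centerpoints
$$Z(y):=\bigcap_{\mathcal Q\text{ heavy}}\operatorname{conv}\mathcal Q\ \subseteq\ \Delta.$$

**Lemma 2.** *The correspondence $Z$ has nonempty convex values and a closed graph. Moreover, every $z\in Z(y)$ satisfies the following:*

1. *If $y_e=0$, then $z_e=0$.*
2. *If $z(S)<1$, then the paths avoiding $S$ have probability at least $1/d$ under $\mu_y$.*

*Proof.* Nonemptiness is the usual centerpoint argument [14]. By the union bound, any $d$ or fewer heavy sets share a path. Helly's theorem states that finitely many convex sets in dimension at most $d-1$ have a common point if every $d$ or fewer of them do. Hence $Z(y)\ne\emptyset$.

Convexity is immediate. A set that is heavy at $y$ remains heavy near $y$, so the graph is closed.

The support of $\mu_y$ is heavy, which gives statement 1. Every point $z'$ in the convex hull of the paths meeting $S$ has $z'(S)\ge1$. So if $z(S)<1$, those paths do not form a heavy set, which gives statement 2. ∎

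The main step is to choose the splitting ratios so that the unused part of the maximum flow, after normalization, is a centerpoint.

**Lemma 3.** *There exist $y\in\Delta$ and $z\in Z(y)$ with $x=ry+(\lambda-r)z$.*

*Proof.* Let $\xi(y,z):=x-ry-(\lambda-r)z$. On $\Delta\times\Delta$, consider the correspondence
$$(y,z)\ \mapsto\ \Big(\operatorname*{arg\,max}_{y'\in\Delta}\ \langle y',\xi(y,z)\rangle\Big)\times Z(y).$$
Its domain is compact and convex, its values are nonempty and convex, and its graph is closed. By Kakutani's theorem [15], it has a fixed point $(y,z)$. Write $\xi=\xi(y,z)$.

The vector $\xi$ is a difference of two flows of value $\lambda$, so it has zero net outflow at every node. If $y_e=0$, then $z_e=0$ by Lemma 2, and so $\xi_e=x_e\ge0$. It follows that $y+\eta\xi\in\Delta$ for small $\eta>0$. Since $y$ maximizes $\langle\cdot,\xi\rangle$ over $\Delta$, we get $\eta\|\xi\|^2\le0$. Thus $\xi=0$. ∎

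We can now prove Theorem 1. Take $y,z$ from Lemma 3 and set $f^\circ=r\mu_y$. This is a policy because $ry\le x\le c$. We bound each term of (1).

If $z(S)<1$, then $A(f^\circ,S)\ge r/d$ by Lemma 2.

If $z(S)\ge1$, we use the fact that the traffic meeting $S$ is at most $ry(S)$. This gives
$$C(S)\ \ge\ x(S)\ \ge\ ry(S)+\lambda-r\ \ge\ \lambda-A(f^\circ,S).$$
Hence $A(f^\circ,S)+C(S)-r^a\ge\lambda-r^a$, and (2) follows. ∎

## IV. The Value of Information

### A. Unknown budgets

Suppose the router knows nothing about $r^a$. The *value of information* of [1] is then
$$V:=\min_{f\in\mathcal F}\ \max_{r^a\ge0}\ \big(T^{\rm SE}(r^a)-T^*(f,r^a)\big).$$
An additive bound says little against strong attackers, who leave only a small throughput. We therefore also consider the *loss factor*
$$\Gamma:=\inf\big\{\gamma\ge1:\ \exists f\in\mathcal F\text{ with }\gamma\,T^*(f,r^a)\ge T^{\rm SE}(r^a)\ \ \forall r^a\ge0\big\}.$$
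Upper bounds on $V$ and $\Gamma$ remain valid when the budget is known to lie in an interval.

Both quantities can be treated together. A *guarantee* is a convex nondecreasing function $\phi:[0,1]\to[0,1]$ with $\phi(0)=0$. A policy $f$ *meets* $\phi$ if
$$T^*(f,r^a)\ \ge\ r\,\phi\big(T^{\rm SE}(r^a)/r\big)\qquad\text{for all }r^a\ge0.\tag{3}$$

### B. The value of information in general networks

**Theorem 2.** *Let $G$ be any directed graph with one source, one destination and dimension $d$. Let $\phi$ be a guarantee.*

*(a) If $\ \phi(1)+\int_1^d\phi(1/u)\,du\le1$, then for all $c$ and $r$ some policy meets $\phi$.*

*(b) If $\ \sum_{k=1}^d\phi(1/k)>1$, then there are $c$ and $r$ for which no policy meets $\phi$.*

*In particular,*
$$H_d\ \le\ \sup_{c,r}\Gamma\ \le\ 1+\ln d.\tag{4}$$
*Moreover, $V\le r/\mathrm e$ always holds, and $\sup_{c,r}V/r\ge5/18$ whenever $d\ge3$.*

The two sides of (4) differ by less than $0.43$. So the worst-case loss factor is essentially fixed by the dimension, however the edges are arranged. For instance, a series of $L$ two-edge stages has only two edges in each minimal cut. Yet its dimension is $L+1$, and it obeys the same bounds as $L+1$ parallel edges.

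To prove part (b), we first show that the situation of Example 1 occurs in every topology.

**Lemma 4.** *Let $G$ have dimension $d$, and let $r=1$. There are capacities, budgets $a_1<\dots<a_d\le\lambda-1$, and pairwise disjoint sets $\mathcal P_1,\dots,\mathcal P_d\subseteq\mathcal P$ such that, for each $k$:*

1. *Some hop-by-hop policy $f$ has $T^*(f,a_k)\ge1/k$.*
2. *Every policy $f$ has $T^*(f,a_k)\le\sum_{P\in\mathcal P_k}f_P$.*

*Consequently $T^{\rm SE}(a_k)=1/k$.*

*Proof.* Let $D$ be a route subgraph attaining $d$, and fix a topological order of its nodes. We build $D$ one ear at a time. Let $D_1=P_1$ be any $s$–$t$ path of $D$.

If $D_{k-1}\ne D$, take an $s$–$t$ path of $D$ that has an edge outside $D_{k-1}$. Its first such edge starts at a node $u_k$ of $D_{k-1}$. Follow the path from $u_k$ until it next meets a node of $D_{k-1}$, and add this segment to obtain $D_k$. Extend the segment at both ends within $D_{k-1}$ to an $s$–$t$ path $P_k$. This path is simple because $D$ is acyclic.

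Each step adds one more edge than it adds nodes. Hence $D_k=P_1\cup\dots\cup P_k$ has dimension $k$, and $D_d=D$.

With $\gamma_k:=2(2|E|+1)^{d-k}$, set
$$c_e:=\sum_{j:\,e\in P_j}\gamma_j,\qquad a_k:=\sum_{j<k}\gamma_j+\frac{\gamma_k}2.$$

Consider $D_k$ with only the capacities contributed by $P_1,\dots,P_k$. It carries a flow of value $\sum_{j\le k}\gamma_j\ge a_k+1$. In particular, $a_d\le\lambda-1$. Theorem 1 applied to this smaller network, together with (P3), proves statement 1.

For statement 2, let $\mathcal P_k$ consist of the $s$–$t$ paths contained in $D_k$ but not in $D_{k-1}$, where $D_0$ is empty. These sets are disjoint. For $k\ge2$, let $X_k$ be the set of nodes up to and including $u_k$ in the topological order. Every $s$–$t$ path of $D$ leaves $X_k$ exactly once.

Let $S_k$ contain all edges outside $D_k$ and, if $k\ge2$, all edges of $D_{k-1}$ that leave $X_k$. Every path avoiding $S_k$ belongs to $\mathcal P_k$.

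It remains to check that the attacker can afford $S_k$. Each $P_j$ with $j<k$ meets $S_k$ exactly once. The path $P_k$ avoids $S_k$, since for $k\ge2$ it leaves $X_k$ by an edge outside $D_{k-1}$. Therefore
$$C(S_k)=\sum_j\gamma_j|P_j\cap S_k|\le\sum_{j<k}\gamma_j+|E|\sum_{j>k}\gamma_j\le a_k,$$
and statement 2 follows from (1).

Finally, any policy places at most $1/k$ on one of $\mathcal P_1,\dots,\mathcal P_k$. Statement 2 and (P2) then give $T^{\rm SE}(a_k)\le1/k$. ∎

We now prove Theorem 2. In the instance of Lemma 4, a policy meeting $\phi$ must place at least $\phi(1/k)$ on each $\mathcal P_k$. These sets are disjoint, which proves (b).

For (a), the policies satisfying (3) at one given budget form a closed subset of the compact set $\mathcal F$. It therefore suffices to satisfy (3) on an arbitrary finite set $I$ of budgets, and we may assume $0\in I$.

Let $\theta_1>\dots>\theta_n$ be the distinct values of $T^{\rm SE}/r$ on $I$ that exceed $1/d$, and put $\theta_{n+1}=1/d$. Then $\theta_1=1$, including when $d=1$ and $n=0$. For $j\le n$, let $f^j$ be a SE policy for the largest budget in $I$ with value $\theta_j$. Let $f^{n+1}=f^\circ$. By (2) and (P2),
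$$T^*(f^{n+1},r^a)\ge\min\{r/d,\ T^{\rm SE}(r^a)\}.\tag{5}$$

Define nonnegative weights
$$w_j=\frac{\phi(\theta_j)-\phi(\theta_{j+1})}{\theta_j}\quad(j\le n),\qquad w_{n+1}=\frac{\phi(\theta_{n+1})}{\theta_{n+1}}.$$
Summation by parts and the monotonicity of $\phi$ give
$$\sum_jw_j=\phi(1)+\sum_{j=2}^{n+1}\phi(\theta_j)\Big(\frac1{\theta_j}-\frac1{\theta_{j-1}}\Big)\le\phi(1)+\int_1^d\phi(1/u)\,du\le1.$$
Thus $f=\sum_jw_jf^j+(1-\sum_jw_j)f^\circ$ is a policy.

Take $r^a\in I$ and let $\theta=T^{\rm SE}(r^a)/r$. Suppose first that $\theta=\theta_k$ with $k\le n$. For $k\le j\le n$, the policy $f^j$ was designed for a budget of at least $r^a$, so $T^*(f^j,r^a)\ge r\theta_j$. By (5), this also holds for $j=n+1$. Concavity yields
$$T^*(f,r^a)\ge r\sum_{j\ge k}w_j\theta_j=r\phi(\theta_k).$$
Otherwise $\theta\le1/d$. Then (5) gives $T^*(f,r^a)\ge w_{n+1}r\theta$, which is at least $r\phi(\theta)$ because $\phi$ is convex and $\phi(0)=0$. This proves (a).

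Taking $\phi(\theta)=\theta/\gamma$ gives (4). For $\phi(\theta)=(\theta-v)^+$, the condition in (a) holds at $v=1/\mathrm e$, since
$$1-\frac1{\mathrm e}+\int_1^{\mathrm e}\Big(\frac1u-\frac1{\mathrm e}\Big)du=1.$$
If $d\ge3$ and $0\le v<5/18$, the sum in (b) is at least $11/6-3v>1$. ∎

### C. Explicit policies

The policy of Theorem 2 is assembled from SE policies, and even the attacker's best response is NP-hard to compute [1]. The next two policies require no equilibrium computation.

**Theorem 3.**

*(a) Consider $n$ parallel edges with $c_1\ge\dots\ge c_n$. Let $f_i=\min\{c_i,h/i\}$, where $h$ makes the total equal to $r$. Then $T^*(f,r^a)\ge T^{\rm SE}(r^a)/H_n$ for every budget. Hence $\sup_{c,r}\Gamma=H_n$ for this topology.*

*(b) In any network, let $\bar c$ be the largest edge capacity in a given minimum cut. Any path decomposition $f$ of an acyclic maximum flow, scaled by $r/\lambda$, satisfies $T^{\rm SE}(r^a)-T^*(f,r^a)\le\bar c/4$ for every budget. Hence $V\le\bar c/4$. The constant $1/4$ cannot be reduced, even for parallel networks.*

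Part (b) does not depend on the size of the network or on the demand. It may be compared with the two-link expression $|c_2-c_1|/4$ derived in [1]. That derivation presupposes that its equalizing routes are feasible, which fails for small $r$.

*Proof.* (a) Fix a budget and a SE policy $g$. Suppose $i<j$ and $g_i<g_j$. Exchanging these two entries gives a policy $g'$, because $g_i<g_j\le c_j\le c_i$.

A term of (1) can decrease only if $S$ contains $i$ but not $j$. In that case let $S'=(S\setminus\{i\})\cup\{j\}$. Then $A(g',S)=A(g,S')$ and $C(S)\ge C(S')$. So $g'$ is also a SE policy.

We may therefore assume $g_1\ge\dots\ge g_n$, which implies $g_i\le\min\{c_i,r/i\}$. Since $h\ge r/H_n$, we have $f\ge g/H_n$, and (P1) applies. The matching lower bound is (4).

(b) Let $\rho=r/\lambda$. Since $f_e\le\rho c_e$, we have $A(f,S)\ge r-\rho C(S)$. Also $(C(S)-r^a)^+\ge\rho(C(S)-r^a)$. Hence
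$$T^*(f,r^a)\ge r-\rho r^a.\tag{6}$$

Budgets $r^a\ge\lambda$ have $T^{\rm SE}=0$, so assume $r^a<\lambda$. Let $g$ be any policy. Charge the traffic of each path to its first edge in the cut. The resulting loads satisfy $q_e\le c_e$ and sum to $r$.

Order the cut edges of positive capacity by decreasing $q_e/c_e$. Let $S$ be the longest prefix with $C(S)\le r^a$, and let $e$ be the next edge. Write $r^a=C(S)+\alpha c_e$ and $q_e=\beta c_e$, with $\alpha,\beta\in[0,1]$. The capacity-weighted average of the ratios is $\rho$, so the ordering gives $q(S)+\alpha\beta c_e\ge\rho r^a$.

Applying (1) to $S$ and to $S\cup\{e\}$,
$$T^*(g,r^a)\le r-\rho r^a+c_e\min\{\alpha\beta,\ (1-\alpha)(1-\beta)\}.$$
The two terms in the minimum have product at most $1/16$, so the smaller is at most $1/4$. Together with (6), this proves the bound.

For sharpness, take $n$ parallel edges of capacity $1$ and one more, edge $0$, of capacity $1/2$. Let $r=(2n+1)/4$ and $\varepsilon=1/(4n)$, and let $f$ be any policy.

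- At budget $1/2$, routing $1/2+\varepsilon$ on each unit edge loses at most $\varepsilon$. The policy $f$ loses at least $f_0$.
- At budget $n$, routing $1/2$ on edge $0$ and $1/2-\varepsilon$ on each other edge delivers at least $1/2-\varepsilon$. The policy $f$ delivers at most $f_0$.

Averaging the two shortfalls gives $V\ge1/4-\varepsilon$, while $\bar c=1$. ∎

### D. Distributed routing

Let $T^{\rm HH}(r^a)$ be the maximum of $T^*(f,r^a)$ over hop-by-hop policies. These form a compact set, so the maximum is attained, and $T^{\rm HH}$ satisfies (P2). It is the appropriate benchmark for distributed routing, because hop-by-hop forwarding can be costly even when the budget is known.

**Example 2.** Connect $L\ge3$ stages in series, each consisting of an edge of capacity $L$ and an edge of capacity $1$. Let $r=1$ and $r^a=L$. Sending half the traffic through all the large edges and half through all the small ones delivers $1/2$. For a hop-by-hop policy, let $p$ be the smallest fraction sent to a small edge. The attacker can flood any one large edge, or all the small edges. Hence $T^{\rm HH}(L)\le\max_p\min\{p,(1-p)^L\}\le(\ln L)/L$.

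A mixture of hop-by-hop policies need not be hop-by-hop. It can, however, be implemented with a label: the source marks each packet with one of $K$ labels, and each node keeps splitting ratios for each label. A label of $O(\log\log d)$ bits is enough for a logarithmic guarantee.

**Theorem 4.** *Let $G$ have dimension $d\ge2$. For all $c$, $r$ and integers $K\ge1$, there is an equal mixture $f$ of $K$ hop-by-hop policies such that*
$$T^*(f,r^a)\ge\frac{T^{\rm HH}(r^a)}{K\,d^{1/K}}\qquad\text{for all }r^a\ge0.$$
*For $K=\lceil\ln d\rceil$, the denominator is at most $\mathrm e\lceil\ln d\rceil$. For some $c$ and $r$, no policy achieves a denominator below $H_d$.*

*Proof.* Let $\theta_j=d^{-j/K}$. For $1\le j<K$, let $f^j$ be an optimal hop-by-hop policy for the largest budget at which $T^{\rm HH}\ge r\theta_j$. Let $f^K=f^\circ$, which is hop-by-hop by Theorem 1.

Fix a budget and put $\theta=T^{\rm HH}(r^a)/r$. If $\theta\ge\theta_j$ for some $1\le j<K$, take the smallest such $j$. Then $\theta\le\theta_{j-1}$, so $f^j$ delivers at least $r\theta_j\ge d^{-1/K}r\theta$.

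Otherwise $\theta\le\theta_{K-1}$. By (5), $f^K$ delivers at least $r\min\{\theta_K,\theta\}\ge d^{-1/K}r\theta$.

In both cases (P1) gives the claim for the mixture. The lower bound follows from statements 1 and 2 of Lemma 4. ∎

## V. Several Source–Destination Pairs

Now let there be several distinct pairs $(s_i,t_i)$ with demands $r_i$, and let $\mathcal P$ contain the simple paths of all pairs. A policy respects the capacities and sends at most $r_i$ for pair $i$. The objective is total throughput, and $T$, $T^*$, $T^{\rm SE}$ and $\Gamma$ are defined as before. Lemma 1 holds with the same proof. So do (P1) and the monotonicity and continuity in $r^a$.

**Theorem 5.** *With any number of pairs, $\Gamma\le8|E|+12$. For every even $n\ge4$, there is an acyclic network with two pairs, unit demands and $18n$ edges in which $\Gamma\ge n/8$. The lower bound also holds if each demand must be routed in full.*

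In the lower bound, short paths of the two pairs force the attacker to spend almost its whole budget in a fixed pattern. That pattern can close either branch of each stage in a long chain, but never both. A further budget increase then decides how far along the chain the router must go.

*Proof of the lower bound.* For $i=1,\dots,n$, create four *key edges* $\alpha_i,\beta_i,\alpha_i',\beta_i'$, each with its own two end nodes and with capacity $W=3^n$. Add nodes $v_1,\dots,v_n$ and set $v_0=s_2$. Each arrow below is a *connector* edge of capacity $(2n+1)W$:
$$s_1\to\alpha_i\to\alpha_i'\to t_1,\qquad s_1\to\beta_i\to\beta_i'\to t_1,\qquad s_2\to\alpha_i'\to\beta_i'\to t_2,\tag{7}$$
$$v_{i-1}\to\alpha_i\to v_i,\qquad v_{i-1}\to\beta_i\to v_i.\tag{8}$$
Finally, *exit* $i$ is an edge from $v_i$ to $t_2$ of capacity $\gamma_i=2\cdot3^{n-i}$. The network is acyclic and has $18n$ edges.

Call the $3n$ paths in (7) *short*. The $2^j$ paths that follow (8) from $v_0$ to $v_j$ and then take exit $j$ are *chain paths*. For $n/2\le k\le n$, let
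$$a_k=2nW+\sum_{j<k}\gamma_j+\gamma_k/2.$$

We first show that $T^{\rm SE}(a_k)\ge2^{-k-2}$. Send $2^{-k-2}$ on every short path and on every chain path with exit $j\le k$. Since $n\le2^k$, neither demand is exceeded. Put the rest of each demand on short paths. Every capacity is at least $2$, so this is a policy.

By (1), it suffices to show that any $S$ meeting all these paths has $C(S)\ge a_k+1$. This is clear if $S$ contains a connector or more than $2n$ key edges. Otherwise, (7) forces $S$ to contain exactly two key edges for each $i$, at least one of them primed. Then one of $\alpha_i,\beta_i$ lies outside $S$ for every $i$. So $S$ must contain exits $1,\dots,k$, and
$$C(S)\ge2nW+\sum_{j\le k}\gamma_j\ge a_k+1.$$

Now let $f$ be any policy. Some exit $k\in[n/2,n]$ carries at most $2/n$. Flood all other exits. Independently for each $i$, also flood $\{\alpha_i,\beta_i'\}$ or $\{\beta_i,\alpha_i'\}$ with equal probability. Every outcome costs at most $a_k$, because $\sum_{j>k}\gamma_j\le\gamma_k/2$. Since $s_1$ and $s_2$ have no incoming edges, each path falls under one of three cases.

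- It uses some $\beta_i'$. It arrives there from $\beta_i$ or $\alpha_i'$, so it is always blocked.
- It belongs to pair 1 and uses no $\beta_i'$. It then contains both $\alpha_i$ and $\alpha_i'$ for some $i$, so it is always blocked.
- It is a chain path. It can survive only if it takes exit $k$, and then it survives with probability $2^{-k}$.

The expected throughput is at most $2^{-k}\cdot2/n$, so some outcome achieves this bound. Hence $T^*(f,a_k)\le(8/n)\,T^{\rm SE}(a_k)$. ∎

*Proof of the upper bound.* Let $m=|E|$, so that $|\mathcal P|\le2^m$. For each $\theta\in\{2^j:j\in\mathbb Z\}$ with $\theta\le T^{\rm SE}(0)$, let $a_\theta$ be the largest budget at which $T^{\rm SE}\ge\theta$. Take a SE policy for $a_\theta$ and cap each entry at $\theta$. By (1), its throughput remains at least $\theta$.

Next, delete the entries below $2^{-m-1}\theta$, which removes at most $\theta/2$ traffic. The resulting policy $g^\theta$ has $T^*(g^\theta,a_\theta)\ge\theta/2$. Its nonzero entries lie in $[2^{-m-1}\theta,\theta]$.

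Every capacity or demand constraint bounds a sum of entries by some $\kappa$. The contributions of the policies $g^\theta$ to this sum are as follows.

- Those with $\theta>2^{m+1}\kappa$ contribute nothing, since a single nonzero entry would violate the constraint.
- Those with $\theta\le2^{-m}\kappa$ contribute at most $2^m\theta$ each, and at most $2\kappa$ in total.
- At most $2m+1$ others remain, and each contributes at most $\kappa$.

Hence $f=\sum_\theta g^\theta/(2m+3)$ is a policy.

Given a budget with $T^{\rm SE}(r^a)>0$, choose $\theta$ with $\theta\le T^{\rm SE}(r^a)<2\theta$. Then $r^a\le a_\theta$, and (P1) gives
$$T^*(f,r^a)\ge\frac{\theta}{2(2m+3)}\ge\frac{T^{\rm SE}(r^a)}{8m+12}.\qquad∎$$

## VI. Conclusion

With one source and one destination, not knowing the attacker's budget costs a worst-case factor between $H_d$ and $1+\ln d$ on every topology, and exactly $H_n$ on $n$ parallel edges. The value of information never exceeds $\min\{r/\mathrm e,\bar c/4\}$. Relative to informed hop-by-hop routing, a logarithmic guarantee needs only a very short packet label. With two pairs, the worst-case factor is linear in the number of edges.

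Several questions remain. We give no efficient algorithm for the hop-by-hop policy of Theorem 1 or for the mixtures in Theorems 2, 4 and 5. The largest possible value of $V/r$ is only located between $5/18$ and $1/\mathrm e$. We also do not know whether the label in Theorem 4 can be removed while keeping a logarithmic guarantee.

## Appendix

### A. Proof of Lemma 1

Given $S$, the attacker can place $\min\{r^a,C(S)\}$ units on $S$. This leaves a total capacity of $(C(S)-r^a)^+$ there. All delivered traffic either avoids $S$ or uses this capacity. Hence $T^*(f,r^a)$ is at most the right side of (1).

For the reverse inequality, note that $T(f,f^a)$ is concave in $f^a$, being the value of a linear maximization as a function of its right-hand side. Its minimum is therefore attained at a vertex of the attack polytope. At a vertex, at most one edge satisfies $0<f^a_e<c_e$. If there is such an edge, the whole budget is spent.

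Let $S$ be the set of edges with $f^a_e=c_e$. Edges with $f^a_e=0$ do not constrain $g$, because $g\le f$ and $f$ is feasible. If no edge is partly flooded, then $T(f,f^a)=A(f,S)$ and $C(S)\le r^a$. This value is a term of (1).

Otherwise, let $e$ be the partly flooded edge and put $S'=S\cup\{e\}$. Its remaining capacity is $c_e-f_e^a=C(S')-r^a$. Traffic avoiding $S'$ is delivered in full. Traffic that avoids $S$ but uses $e$ is delivered up to that remaining capacity. Therefore
$$T(f,f^a)=\min\big\{A(f,S),\ A(f,S')+C(S')-r^a\big\}.$$
Since $C(S)\le r^a\le C(S')$, both quantities are terms of (1). ∎
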